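\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\var}{var}

\title{MCMC integration in Banach spaces of type $p<2$:
optimal rates for log-concave proximal sampling,
no uniform rate from a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

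\begin{abstract}
Independent sampling integrates Banach space valued $L^p$ functions,
$p\in(1,2]$, at the optimal rate $n^{1/p-1}$ exactly when the space has
Rademacher type $p$. We prove this rate, in every space of type $p$, for Markov
chains on $\R^d$ which satisfy a Harnack inequality with sufficient decay and
whose target satisfies a vector-valued Poincar\'e inequality. For the proximal
sampler this gives a dimension-free bound for all strongly log-concave targets.
For $p<2$ and any log-concave target it gives the scalar spectral gap bound, up
to a power of $\log d$. The usual hypotheses cannot replace ours. We construct
a space which has type $p$ for all $p<2$ and, for each $n\geq2$, a reversible
finite chain and an integrand bounded by one whose mean error after $n$ steps is
at least $1/4$. These chains have a spectral gap, are hypercontractive and
contract a Wasserstein distance, all with constants independent of $n$.
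\end{abstract}

\noindent\textbf{Classification:} 65C05; 60J22; 60B11; 46B09

\section{Introduction}

Suppose that $\pi$ is a probability measure and that $f$ is a $\pi$-integrable
function with values in a real Banach space $E$. Markov chain Monte Carlo (MCMC)
approximates the Bochner integral $\pi(f)$ by
\[
S_nf=\frac1n\sum_{j=1}^nf(X_j),
\]
where $(X_j)$ is a Markov chain whose kernel $K$ leaves $\pi$ invariant.
Vector-valued integrands occur whenever the quantity of interest is a function
or an operator, and its error is measured in a norm.

For $E=\R$ a spectral condition gives the optimal rate. Hofstadler \cite{Hof24}
assumes that the inverse of $\Id-K$ on the centred functions in $L^2(\pi)$ has
norm at most $s$. For $p\in(1,2]$ and a stationary start he obtains
\begin{equation}\label{eq:scalar}
\E_\pi\norm{S_nf-\pi(f)}\leq\frac{C(p,s)\norm{f}_{L^p(\pi)}}{n^{1-1/p}},
\end{equation}
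which removes a loss in the exponent from \cite{RS15}. See also
\cite[Remark 3]{NRR20} for finite chains. The chain enters \eqref{eq:scalar}
through $s$ alone, and this makes the bound useful in high dimension.

For independent samples the vector-valued case is understood as well: a bound of
the form \eqref{eq:scalar} holds if and only if $E$ has Rademacher type $p$, see
\cite{LT91}, and \cite{HH14,KNSV26} for consequences in numerical integration.
We ask when a Markov chain does equally well in \emph{every} space of type $p$.
Naor, Rao and Regev \cite[Remark 5]{NRR20} raised the related question of what a
Banach space must satisfy for spectral gap bounds to extend to it.

The existing methods need more than type, or give less than \eqref{eq:scalar}.
Interpolation, as used in \cite{Hof24,NRR20}, applies to spaces such as $L^r$
which are built from a Hilbert space. Martingale arguments, as in
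\cite{NPSS06,MN14}, require a super-reflexive space and a vector-valued spectral
gap. The latter is not automatic, since expanders can embed coarsely into a
super-reflexive space \cite{SR26}. Blocking \cite{Yu94} works for any norm, but
costs a total variation mixing time. For a fixed spectral gap this time can grow
with the dimension even if the target is Gaussian.

We prove a positive and a negative result. Theorem \ref{thm:main} gives the rate
$n^{1/p-1}$ in every space of type $p$, under a Harnack inequality for the chain
and a Poincar\'e inequality for the target. For the proximal sampler with an
arbitrary log-concave target on $\R^d$, $d\geq2$, and for $p\in(1,2)$, it yields
\[
\E_\pi\norm{S_nf-\pi(f)}\leq C(p,E)
\Big(\frac{s\log^{12}d}{n}\Big)^{1-1/p}\norm{f}_{L^p(\pi)}.
\]
For strongly log-concave targets we get a bound without $d$, which also covers
$p=2$. Theorem \ref{thm:counter} shows that some structure of this kind is
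needed. In a space which has type $p$ for all $p<2$, a spectral gap,
hypercontractivity and Wasserstein contraction together imply no uniform rate at
all. We are not aware of earlier results of either kind.

Both proofs turn on how much the past and the future \emph{jointly} reveal about
the present. For the upper bound we condition on successively coarser dyadic time
grids. This produces conditionally independent sums, for which type is enough.
The summands are conditional expectations given a past and a future state, and
we estimate them by duality, using theorems of Pisier and Talagrand. In the
counterexample the past alone reveals little, and so does the future, but togetherthey determine almost the whole path between them. Small families of trajectories
then form forests, on which a norm of Pisier and Xu is available.

Section \ref{sec:bounds} contains the assumptions and the results, and Section
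\ref{sec:proofs} the proofs.

\section{Error bounds for vector-valued MCMC integration}\label{sec:bounds}

Throughout, $p\in(1,2]$ and $p^{-1}+q^{-1}=1$. The letter $C$ stands for absolute
constants which may change from line to line, and subscripts show dependence on
parameters. We write $\E_\nu$ when $X_1\sim\nu$, and put
$M_q=\norm{\d\nu/\d\pi}_{L^q(\pi)}$. The norm of the Bochner space $L^p(\pi;E)$
is denoted by $\norm{\cdot}_{L^p(\pi)}$. With $L^2_0(\pi)$ the space of centred
real functions in $L^2(\pi)$, let
\[
s=\norm{(\Id-K)^{-1}}_{L^2_0(\pi)\to L^2_0(\pi)}.
\]

The space $E$ has \emph{type $p$} if there is a constant, the least of which is
called $T_p(E)$, such that for independent uniform signs $\eps_i$ and all
$v_1,\dots,v_k\in E$,
\[
\Big(\E\Big\Vert\sum_i\eps_iv_i\Big\Vert^p\Big)^{1/p}
\leq T_p(E)\Big(\sum_i\norm{v_i}^p\Big)^{1/p}.
\]
Let $G=(G_i)$ be a standard Gaussian vector. By $\kappa(E)$ we denote the
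supremum, over all dimensions of $G$, of the norm of the projection
$\xi\mapsto\sum_iG_i\E[G_i\xi]$ on square integrable $E$-valued functions of $G$.
By Pisier's $K$-convexity theorem \cite{Pis82,Pis86}, $\kappa(E)<\infty$ whenever
$E$ has type $p>1$. For a linear map $A$ from a Euclidean space into a normed
space we set $\ell(A)=(\E\norm{AG}^2)^{1/2}$. Finally,
\[
D_r(\mu\Vert\mu')=\frac1{r-1}\log\int\Big(\frac{\d\mu}{\d\mu'}\Big)^r\d\mu'
\]
is the R\'enyi divergence of order $r>1$, which is infinite unless $\mu\ll\mu'$.

\begin{assumption}\label{ass}
The target $\pi$ has a Lebesgue density on $\R^d$, and $K^*$ is a Markov kernel
with $\pi(\d x)K(x,\d y)=\pi(\d y)K^*(y,\d x)$. There are $\sigma>0$,
$\tau\geq1$ and $a\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $r\in[2,\infty)$ and every bounded Lipschitz map $u$ from
$\R^d$ into a finite-dimensional normed space, with derivative $u'$,
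\begin{equation}\label{eq:poincare}
\norm{u-\pi(u)}_{L^r(\pi)}\leq r\sigma\norm{\ell(u')}_{L^r(\pi)}.
\end{equation}
\item[(ii)] For $P\in\{K,K^*\}$ and all $j\in\N$, $r>1$ and $x,y\in\R^d$,
\[
D_r\big(P^j(x,\cdot)\,\Vert\,P^j(y,\cdot)\big)
\leq\frac r2\Big(\frac\tau j\Big)^{2a}\frac{|x-y|^2}{\sigma^2}.
\]
\end{enumerate}
\end{assumption}

Part (i) concerns only the target, and Lemma \ref{lem:poincare} verifies it for
all log-concave measures. Part (ii) is the dual form of a dimension-free Harnack
inequality in the sense of Wang \cite{Wan97}, cf.\ \cite{AC23}. Neither part
involves $E$ or any regularity of $f$.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold with $a>1-1/p$, let $E$ have type $p$, and let
$\nu\ll\pi$ with $M_q<\infty$. Then, for all $f\in L^p(\pi;E)$ and $n\in\N$,
\[
\E_\nu\norm{S_nf-\pi(f)}\leq C_{p,a}\,T_p(E)\,\kappa(E)\,M_q
\Big(\frac\tau n\Big)^{1-1/p}\norm{f}_{L^p(\pi)}.
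\]
\end{thm}

\begin{rem}
The exponent is optimal already for $E=\R$, see \cite{Hof24}. The hypothesis on
$E$ cannot be weakened either. Indeed, independent sampling satisfies (ii) with
$\tau=1$. Let $f$ be uniformly distributed on $\pm v_1,\dots,\pm v_n$. Then
$nS_nf=\sum_i\xi_iv_i$, where the law of $(\xi_i)$ is invariant under sign changes
and $\E|\xi_i|\geq1/e$. By the inequalities of Jensen and Kahane, a bound as in
the theorem forces $E$ to have type $p$.
\end{rem}

Now let $\pi(\d x)\propto e^{-V(x)}\d x$, where
$V\colon\R^d\to(-\infty,\infty]$ and $V-\alpha|\cdot|^2/2$ is convex for some
$\alpha\geq0$. Such targets are \emph{log-concave}, and strongly so if
$\alpha>0$. Uniform distributions on convex bodies are included. The
\emph{proximal sampler} \cite{LST21,CCSW22} with step size $h>0$ moves from $x$ to
$y=x+\sqrt h\,G$, and then draws the next state from
\[
R(y,\d z)\propto e^{-|z-y|^2/(2h)}\,\pi(\d z).
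\]
Its kernel is reversible with respect to $\pi$ and positive semi-definite.

\begin{cor}\label{cor:prox}
Let $K$ be the proximal sampler for a log-concave target, let $E$ have type $p$,
and let $\nu\ll\pi$ with $M_q<\infty$. Then
\[
\E_\nu\norm{S_nf-\pi(f)}\leq C_p\,T_p(E)\,\kappa(E)\,M_q
\Big(\frac{\tau_0}n\Big)^{1-1/p}\norm{f}_{L^p(\pi)}
\]
for all $f\in L^p(\pi;E)$ and $n\in\N$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\alpha>0$, $p\in(1,2]$ and $\tau_0=1+(\alpha h)^{-1}$;
\item[(b)] $\alpha\geq0$, $p\in(1,2)$, $d\geq2$ and $\tau_0=s\log^{12}d$.
\end{enumerate}
\end{cor}

\begin{rem}
Convexity alone gives Assumption \ref{ass} with $a=1/2$, and this exceeds $1-1/p$
exactly when $p<2$. We have not settled the case $p=2$ in (b), nor whether the
logarithm there can be removed. Chains with a rejection step are not covered by
Assumption \ref{ass}.
\end{rem}

We turn to the negative result. A kernel is \emph{hypercontractive} if
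$\norm{K}_{L^2(\pi)\to L^4(\pi)}\leq1$, which is a discrete time counterpart of a
log-Sobolev inequality. Testing it on $1+t\psi$ with $t\to0$ gives
$\norm{K}_{L^2_0(\pi)\to L^2_0(\pi)}\leq3^{-1/2}$, and hence $s\leq3$. We say that
$K$ is a \emph{Wasserstein contraction with factor $c$} if
$W_\varrho(K(x,\cdot),K(y,\cdot))\leq c\,\varrho(x,y)$ for some metric $\varrho$
and all $x,y$, where $W_\varrho$ is the associated $1$-Wasserstein distance. This
is the setting of \cite{JO10}.

\begin{thm}\label{thm:counter}
There is a separable Banach space $E$, of type $p$ for every $p\in(1,2)$, with the
following property. For every $n\geq2$ there are a finite set $\cX$, a kernel $K$
on $\cX$ which is reversible with respect to a distribution $\pi$ of full support,
and a function $f\colon\cX\to E$ with $\max_x\norm{f(x)}\leq1$, such that
\begin{enumerate}
\item[(a)] $K$ is hypercontractive, and in particular $s\leq3$;
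\item[(b)] $K$ is a Wasserstein contraction with factor $1/2$;
\item[(c)] $\mathbb P_\pi\big(\norm{S_nf-\pi(f)}\geq1/3\big)\geq3/4$, so that
$\E_\pi\norm{S_nf-\pi(f)}\geq1/4$.
\end{enumerate}
\end{thm}

\begin{rem}
Independent samples integrate these functions with mean error at most
$C_pn^{1/p-1}$, for every $p<2$. For the chains, which are stationary, no bound in
terms of $s$, $n$, $E$ and $\max_x\norm{f(x)}$ can tend to zero. The chain depends
on $n$, so this is a statement about uniformity, as is \eqref{eq:scalar}. We do
not claim that $E$ has type $2$ or that it is super-reflexive.
\end{rem}

\section{Proofs}\label{sec:proofs}

We begin with Theorem \ref{thm:main}. The first lemma turns a R\'enyi bound into
a vector-valued gradient estimate. It uses Talagrand's subgaussian comparison
theorem \cite[Chapter 2]{Tal21}: if a random vector $Y$ in $\R^d$ satisfies
$\E e^{\langle b,Y\rangle}\leq e^{\theta^2|b|^2/2}$ for all $b\in\R^d$, then for
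all vectors $v_i$ in any normed space
\begin{equation}\label{eq:talagrand}
\E\Big\Vert\sum_iY_iv_i\Big\Vert^2\leq C\theta^2\,\E\Big\Vert\sum_iG_iv_i\Big\Vert^2.
\end{equation}

\begin{lem}\label{lem:gradient}
Let $(\mu_x)_{x\in\R^d}$ be probability measures such that
$D_r(\mu_x\Vert\mu_y)\leq r\theta^2|x-y|^2/2$ for all $x,y$ and $r>1$. Let $E$ be
finite-dimensional and let $\varphi$ be an $E^*$-valued simple function. Then
$u(x)=\mu_x(\varphi)$ is bounded and Lipschitz, and for almost every $x$
\[
\ell(u'(x))\leq C\kappa(E)\,\theta\,\norm{\varphi}_{L^2(\mu_x)}.
\]
\end{lem}

\begin{proof}
Let $\varphi_k$ be the values of $\varphi$, and put
$m_k(x)=\mu_x(\varphi=\varphi_k)$. The measures $\mu_x$ are mutually equivalent,
so we may assume that each $m_k$ is positive everywhere. By Pinsker's inequality
the $m_k$ are Lipschitz, and so is $u$. Fix a point $x$ at which all $m_k$ are
differentiable. Under $\mu_x$, let $Y$ be the random vector which equals
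$\nabla\log m_k(x)$ on $\{\varphi=\varphi_k\}$. For $b\in\R^d$ and $t\in(0,1)$,
the data processing inequality with $r=1/t$ gives
\[
\sum_km_k(x)\Big(\frac{m_k(x+tb)}{m_k(x)}\Big)^{1/t}\leq e^{(1-t)\theta^2|b|^2/2}.
\]
Letting $t\to0$, we see that \eqref{eq:talagrand} applies to $Y$.

Let $\xi$ be an $E$-valued function of $G$ with $\E\norm\xi^2\leq1$, and put
$v_i=\E[G_i\xi]$. Then $\E\norm{\sum_iG_iv_i}^2\leq\kappa(E)^2$. As
$\partial_iu(x)=\mu_x(Y_i\varphi)$, we obtain
\[
\E\langle u'(x)G,\xi\rangle=\sum_i\langle\partial_iu(x),v_i\rangle
=\int\Big\langle\varphi,\sum_iY_iv_i\Big\rangle\d\mu_x
\leq C\kappa(E)\,\theta\norm{\varphi}_{L^2(\mu_x)}.
\]
The supremum of the left side over $\xi$ is $\ell(u'(x))$.
\end{proof}

Until the end of the proof of Proposition \ref{prop:stationary},
$(X_j)_{j\in\Z}$ is the two-sided stationary chain, and
$\norm Z_p=(\E\norm Z^p)^{1/p}$.

\begin{lem}\label{lem:twosided}
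Let Assumption \ref{ass} hold. For $f\in L^p(\pi;E)$ and $i,j\in\N$,
\[
\norm{\E[f(X_0)\mid X_{-i},X_j]-\pi(f)}_p
\leq Cq\,\kappa(E)\Big(\frac{\tau}{\min\{i,j\}}\Big)^a\norm f_{L^p(\pi)}.
\]
\end{lem}

\begin{proof}
By density we may assume that $f$ is simple. Since $\kappa$ does not increase on
passing to a subspace, we may then assume that $E$ is finite-dimensional. Given
$X_0=x$, the pair $(X_{-i},X_j)$ has law
$\mu_x=(K^*)^i(x,\cdot)\otimes K^j(x,\cdot)$. R\'enyi divergences add over
products, so Lemma \ref{lem:gradient} applies with
$\theta=\sqrt2\,\sigma^{-1}(\tau/\min\{i,j\})^a$.

Let $\varphi\colon\R^d\times\R^d\to E^*$ be simple with
$\norm{\varphi(X_{-i},X_j)}_q\leq1$, and put $u(x)=\mu_x(\varphi)$. Then
\[
\E\big\langle\varphi(X_{-i},X_j),f(X_0)-\pi(f)\big\rangle
=\int\langle u-\pi(u),f\rangle\,\d\pi
\leq\norm{u-\pi(u)}_{L^q(\pi)}\norm f_{L^p(\pi)}.
\]
Because $q\geq2$, inequality \eqref{eq:poincare} and Lemma \ref{lem:gradient} give
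\[
\norm{u-\pi(u)}_{L^q(\pi)}
\leq Cq\,\kappa(E)\,\sigma\theta
\Big(\int\norm{\varphi}_{L^q(\mu_x)}^q\pi(\d x)\Big)^{1/q}
\leq Cq\,\kappa(E)\,\sigma\theta.
\]
It remains to take the supremum over $\varphi$.
\end{proof}

\begin{prop}\label{prop:stationary}
Let Assumption \ref{ass} hold with $a>1-1/p$, and let $E$ have type $p$. Then, for
$f\in L^p(\pi;E)$ and $n\in\N$,
\[
\norm{S_nf-\pi(f)}_p\leq C_{p,a}\,T_p(E)\,\kappa(E)
\Big(\frac\tau n\Big)^{1-1/p}\norm f_{L^p(\pi)}.
\]
\end{prop}

\begin{proof}
At the cost of a factor $2$ we may assume that $\pi(f)=0$, and by scaling that
$\norm f_{L^p(\pi)}=1$. For $k\geq0$ put
\[
\cG_k=\sigma(X_j\colon j\in2^k\Z),\qquad Z_k=\sum_{i=1}^n\E[f(X_i)\mid\cG_k],
\]
so that $Z_0=nS_nf$. Suppose that $i$ has distance $l\geq1$ from $2^k\Z$. By the
Markov property, conditioning $X_i$ on $\cG_k$ amounts to conditioning on the
states at the two neighbouring grid points. Lemma \ref{lem:twosided} therefore
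bounds $\norm{\E[f(X_i)\mid\cG_k]}_p$ by $Cq\kappa(E)(\tau/l)^a$. The bound $1$
holds for every $i$. Among $2^{k+1}$ consecutive integers each distance
$l\leq2^k$ occurs at most four times. Hence, for every such interval $I$,
\begin{equation}\label{eq:Bk}
\sum_{i\in I}\norm{\E[f(X_i)\mid\cG_k]}_p\leq
B_k:=C_{p,a}\,\kappa(E)\min\{2^k,\tau^a2^{k(1-a)}\}.
\end{equation}

Let $2^k\leq n$. At most $n/2^k$ of the intervals
$I=(2^{k+1}j,2^{k+1}(j+1)]$ meet $\{1,\dots,n\}$. Let $Y_I$ be the part of the
sum $Z_k$ with indices in $I$. It is a function of the states at the endpoints and
the midpoint of $I$. So the $Y_I$ are independent given $\cG_{k+1}$, and
\[
Z_k-Z_{k+1}=\sum_I\big(Y_I-\E[Y_I\mid\cG_{k+1}]\big).
\]
Conditional symmetrisation, the type inequality and \eqref{eq:Bk} yield
\[
\norm{Z_k-Z_{k+1}}_p\leq4\,T_p(E)\,(n/2^k)^{1/p}B_k.
\]
Let $m$ satisfy $2^{m-1}\leq n<2^m$. By \eqref{eq:Bk} we also have
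$\norm{Z_m}_p\leq B_m\leq2(n/2^m)^{1/p}B_m$. Altogether,
\[
\norm{Z_0}_p\leq C_{p,a}\,T_p(E)\,\kappa(E)\,n^{1/p}
\sum_{k\geq0}\min\big\{2^{k(1-1/p)},\,\tau^a2^{k(1-1/p-a)}\big\}.
\]
We split the sum at $2^k=\tau$. Since $0<1-1/p<a$, both parts are geometric and
at most $C_{p,a}\tau^{1-1/p}$. Dividing by $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We change the initial law as in \cite{Hof24}. By H\"older's inequality,
\[
\E_\nu\norm{S_nf-\pi(f)}
=\E_\pi\Big[\frac{\d\nu}{\d\pi}(X_1)\norm{S_nf-\pi(f)}\Big]
\leq M_q\norm{S_nf-\pi(f)}_p,
\]
and Proposition \ref{prop:stationary} bounds the last factor.
\end{proof}

The next two lemmas verify Assumption \ref{ass} for the proximal sampler. Both
combine known results.

\begin{lem}\label{lem:poincare}
Let $\pi$ be log-concave with covariance matrix $\Sigma$. If $\alpha>0$, then
\eqref{eq:poincare} holds with $\sigma^2=C/\alpha$. If $d\geq2$, it holds with
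$\sigma^2=C\norm\Sigma_{\rm op}\log^{12}d$.
\end{lem}

\begin{proof}
Suppose first that, for some $b>0$,
\begin{enumerate}
\item[(1)] the scalar Poincar\'e constant of $\pi$ is at most $b^2$, and
\item[(2)] $\pi$ is the law of a map $\Psi$ in the Sobolev class $W^{1,2}$ of a
Gaussian space, possibly the Wiener space, with
$\E\norm{\Psi'}_{\rm op}^2\leq b^2$.
\end{enumerate}
We show that \eqref{eq:poincare} holds with $\sigma=Cb$. By mollification we may
assume that $u$ is smooth. The Maurey--Pisier inequality
\cite[Theorem 2.2]{Pis86} states that
$\E\norm{U-\E U}\leq C\,\E\,\ell(U')$ for smooth maps $U$ of a Gaussian vector
into any normed space. It extends to $W^{1,2}$ by cylindrical approximation. For
$U=u\circ\Psi$ we have $\ell(U')\leq\ell(u'(\Psi))\norm{\Psi'}_{\rm op}$. Thus the
function $\psi=\norm{u-\pi(u)}$ satisfies
$\pi(\psi)\leq Cb\norm{\ell(u')}_{L^2(\pi)}$. Moreover, (1) implies
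$\norm{\psi-\pi(\psi)}_{L^r(\pi)}\leq Crb\norm{\nabla\psi}_{L^r(\pi)}$ for
$r\geq2$, see \cite{Mil09}. Since $|\nabla\psi|\leq\ell(u')$, this gives
\eqref{eq:poincare}.

If $\alpha>0$, then $\pi$ is an $\alpha^{-1/2}$-Lipschitz image of the standard
Gaussian measure \cite{Caf00}, so (1) and (2) hold with $b^2=1/\alpha$.

In general, the Poincar\'e constant is at most $C\norm\Sigma_{\rm op}\log d$ by
\cite{Kla23}. Mikulincer and Shenfeld \cite{MS24} prove that the Brownian
transport map onto an isotropic log-concave measure with compact support satisfies
$\E\norm{\Psi'}_{\rm op}^2\leq C\log^{12}d$. An affine change of variables gives
the second claim when $\pi$ has compact support. Otherwise we condition $\pi$ on
large balls. The conditioned measures converge in total variation, their
covariance matrices converge, and the integrands in \eqref{eq:poincare} are
bounded. So the inequality passes to the limit.
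\end{proof}

The following argument is a coupling by change of measure, cf.\ \cite{AC23}. The
contraction of $R$ which it uses appears, for the $2$-Wasserstein distance, in
\cite{LST21,CCSW22}.

\begin{lem}\label{lem:harnack}
Let $K$ be the proximal sampler and $\lambda=(1+\alpha h)^{-1}$. For $j\in\N$,
$r>1$ and $x,y\in\R^d$,
\[
D_r\big(K^j(x,\cdot)\,\Vert\,K^j(y,\cdot)\big)\leq\frac{r\lambda^{j-1}|x-y|^2}{hj}.
\]
\end{lem}

\begin{proof}
First, $R(z,\cdot)$ and $R(z',\cdot)$ can be coupled at distance at most
$\lambda|z-z'|$ almost surely. If $\nabla V$ is Lipschitz, run the Langevin
diffusions for these two measures from the same point with the same Brownian
motion. Their distance $\Delta$ satisfies
$\dot\Delta\leq-(\alpha+1/h)\Delta+|z-z'|/h$, so it never exceeds
$\lambda|z-z'|$. A weak limit point for large times is the required coupling. For
general $V$, take weak limit points along the Moreau--Yosida approximations of
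$V-\alpha|\cdot|^2/2$. The sets of such couplings are compact and have a closed
graph, so one can be chosen measurably in $(z,z')$.

Let $j_0=\lfloor j/2\rfloor$, $X_0=x$ and $X_0'=y$. Put $w_i=0$ for $i<j_0$, and
$w_i=(X_i-X_i')/(j-i)$ for $j_0\leq i<j$. With independent standard Gaussian
vectors $G^{(i)}$, draw $(X_{i+1},X_{i+1}')$ from the above coupling for
\[
z=X_i+\sqrt h\,G^{(i)},\qquad z'=X_i'+w_i+\sqrt h\,G^{(i)}.
\]
Induction shows that $|w_i|\leq\lambda^{j_0}|x-y|/(j-j_0)$ and $X_j=X_j'$. In
particular,
\[
\frac1h\sum_i|w_i|^2\leq B:=\frac{2\lambda^{j-1}|x-y|^2}{hj}.
\]
Put
$\Lambda=\exp\big(\sum_i\langle w_i,G^{(i)}\rangle/\sqrt h+\sum_i|w_i|^2/(2h)\big)$.
Under the probability measure $\Lambda^{-1}\d\mathbb P$, each
$G^{(i)}+w_i/\sqrt h$ is standard Gaussian given the past, so $X_j'$ has law
$K^j(y,\cdot)$. Under $\mathbb P$ it has law $K^j(x,\cdot)$. Successive
conditioning gives
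$\E\Lambda^{r-1}\leq e^{(r-1)^2B/2+(r-1)B/2}=e^{r(r-1)B/2}$, and the lemma follows
by data processing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prox}]
We take $K^*=K$. In case (a) we have $\lambda=1-1/\tau_0$ and $\sigma^2=C/\alpha$,
whence
\[
\frac{2\sigma^2\lambda^{j-1}}{hj}\leq C\,\frac{\tau_0}j\,e^{-j/\tau_0}
\leq C\Big(\frac{\tau_0}j\Big)^{3/2}.
\]
So Assumption \ref{ass} holds with $a=3/4$ and $\tau=C\tau_0$.

In case (b) it holds with $a=1/2$ and $\tau=1+2\sigma^2/h$, where
$\sigma^2=C\norm\Sigma_{\rm op}\log^{12}d$. Let $X\sim\pi$, let
$Y=X+\sqrt h\,G$, and let $\psi$ be a centred affine function with
$|\nabla\psi|=1$. Then
\[
\langle\psi,(\Id-K)\psi\rangle_{L^2(\pi)}=\E\operatorname{Var}(\psi(X)\mid Y)
\leq\E|\psi(X)-\psi(Y)|^2=h.
\]
As $K$ is self-adjoint and positive semi-definite, it follows that
$s\geq\max\{1,\norm\Sigma_{\rm op}/h\}$. Hence $\tau\leq C\tau_0$. In both cases
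Theorem \ref{thm:main} applies.
\end{proof}

The rest of the section proves Theorem \ref{thm:counter}. We first need a
hypercontractive chain of large diameter. Doubly exponential weights of the kind
below, together with their products under the maximum metric, also occur in lower
bounds for nearest neighbour search \cite{ACP08}.

\begin{lem}\label{lem:base}
For every $g\in\N$ there is a kernel $Q$ on $\{0,\dots,g\}$, reversible with
respect to a distribution $\mu$ of full support, which moves by at most $1$ per
step, is hypercontractive, and is a Wasserstein contraction with factor $1/3$.
\end{lem}

\begin{proof}
Let $\delta>0$ be a small absolute constant. Put $b_1=\delta$ and $b_{i+1}=b_i^3$
for $i<g$. Consider the symmetric distribution on pairs which gives mass $b_i$ to
each of $(i-1,i)$ and $(i,i-1)$, for $1\leq i\leq g$, and the remaining mass to
$(0,0)$. Write it as $\mu(i)Q(i,j)$. Then $\mu(0)\geq1-4\delta$ and
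$Q(0,1)\leq2\delta$. For $i\geq1$ we have $b_i\leq\mu(i)\leq2b_i$, and the chain
moves up with probability at most $b_i^2$ and down otherwise.

Let $\phi$ be centred with $\norm\phi_{L^2(\mu)}=1$. Then
$|\phi(i)|\leq b_i^{-1/2}$ for $i\geq1$. Since $\phi$ is centred, the
Cauchy--Schwarz inequality gives $|\phi(0)|\leq C\delta^{1/2}$. Hence $\psi=Q\phi$
satisfies $|\psi(0)|,|\psi(1)|\leq C\delta^{1/2}$, and
$|\psi(i)|\leq b_{i-1}^{-1/2}+b_i^{1/2}\leq2b_{i-1}^{-1/2}$ for $i\geq2$.
Therefore
\[
\mu(\psi^4)\leq C\delta^2+32\sum_{i\geq2}b_{i-1}\leq1/16
\]
if $\delta$ is small enough. Using $\mu(\psi)=0$ and
$4|c\psi^3|\leq2c^2\psi^2+2\psi^4$, we find for every $c\in\R$ that
\[
\mu\big((c+\psi)^4\big)\leq c^4+8c^2\mu(\psi^2)+3\mu(\psi^4)\leq(c^2+1)^2.
\]
This proves hypercontractivity.

Put $L(0)=0$ and $L(i)=4^i$ for $i\geq1$, and let $\varrho(i,j)=L(i)+L(j)$ for
$i\neq j$. Then $QL(0)\leq8\delta$, and $QL(i)\leq(1/4+4\delta^2)L(i)$ for
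$i\geq1$. For $i\neq j$, any coupling of the two transitions has mean distance at
most $QL(i)+QL(j)$, which is at most $\varrho(i,j)/3$ for small $\delta$.
\end{proof}

Fix $n\geq2$, and set $g=n2^{n^2}$ and $J=ng$. Let $Q$ and $\mu$ be as in Lemma
\ref{lem:base}. Choose $M$ so large that $nJ(1-\mu(0)\mu(g))^M\leq1/8$, and equip
$\mathcal Z=\{0,\dots,g\}^M$ with the maximum metric $|\cdot|_\infty$.

We define kernels $K_t$ on finite sets $\cX_t$ for $t=1,\dots,J$. Let $K_1$ be
independent uniform sampling on a set $\cX_1$ with $20n^2$ points. A point of
$\cX_{t+1}$ is a pair $(x,z)$, where $x\in\cX_t$ and $z=(z_e)$ has one coordinate
$z_e\in\mathcal Z$ for each two-element subset $e$ of $\cX_t$. The kernel
$K_{t+1}$ first draws $x'\sim K_t(x,\cdot)$. It then draws, independently for all
$e$,
\[
z_e'\sim\mu^{\otimes M}\quad\text{if }e=\{x,x'\},\qquad
z_e'\sim Q^{\otimes M}(z_e,\cdot)\quad\text{otherwise}.
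\]
Call the resulting kernel on the $z$-coordinates $P_{x,x'}$. It is reversible with
respect to the product $\bar\mu$ of copies of $\mu$, and $P_{x,x'}=P_{x',x}$.
Hence $K_{t+1}$ is reversible with respect to $\pi_{t+1}=\pi_t\otimes\bar\mu$,
where $\pi_1$ is uniform. We put $(\cX,K,\pi)=(\cX_J,K_J,\pi_J)$, and write $y_t$
for the projection of $y\in\cX$ to $\cX_t$.

\begin{lem}\label{lem:chain}
The kernel $K$ is hypercontractive and a Wasserstein contraction with factor
$1/2$.
\end{lem}

\begin{proof}
Suppose that $K_t$ and all $P_{x,x'}$ are hypercontractive. For a function $\phi$
on $\cX_{t+1}$, Minkowski's inequality gives
\[
\norm{K_{t+1}\phi(x,\cdot)}_{L^4(\bar\mu)}
\leq\sum_{x'}K_t(x,x')\norm{\phi(x',\cdot)}_{L^2(\bar\mu)}.
\]
Taking the $L^4(\pi_t)$ norm in $x$ shows that $K_{t+1}$ is hypercontractive. The
same computation shows that products of hypercontractive kernels are
hypercontractive, which applies to $P_{x,x'}$. The first claim follows by
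induction.

All $P_{x,x'}$ contract with factor $1/3$ for the sum $\bar\varrho$ of the
coordinate metrics from Lemma \ref{lem:base}. Suppose that $K_t$ contracts with a
factor $c\in[1/3,1/2)$ for a metric $\varrho_t$, as is true for $t=1$. Put
$\varrho_{t+1}=\varrho_t+\eta\bar\varrho$. For two states with the same
$x$-component we use the same $x'$ and obtain the factor $1/3$. For states with
components $x\neq\tilde x$, the Wasserstein distance after one step is at most
$c\,\varrho_t(x,\tilde x)+\eta\max\bar\varrho$. If $\eta>0$ is small enough, the
new factor is again below $1/2$.
\end{proof}

Call a sequence $\omega=(y^1,\dots,y^n)$ in $\cX$ a \emph{regular path} if the
points $y^1_1,\dots,y^n_1$ are distinct and the following holds for all $i<n$ and
$t<J$. Writing $y^i_{t+1}=(x,z)$ and $y^{i+1}_{t+1}=(x',z')$,
\begin{equation}\label{eq:regular}
|z_e-z_e'|_\infty=g\quad\text{for }e=\{x,x'\},\qquad
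|z_e-z_e'|_\infty\leq1\quad\text{for all other }e.
\end{equation}
Two independent samples from $\mu^{\otimes M}$ fail to have distance $g$ with
probability at most $(1-\mu(0)\mu(g))^M$. A union bound therefore gives
\begin{equation}\label{eq:probregular}
\mathbb P_\pi\big((X_1,\dots,X_n)\text{ is regular}\big)
\geq1-\frac1{40}-\frac18\geq\frac34.
\end{equation}
The projection $\omega_t$ of a regular path to $\cX_t$ is a path with $n$ distinct
vertices. For a set $\Omega$ of regular paths, let $U_t(\Omega)$ be the undirected
simple graph formed by the vertices and edges of the paths $\omega_t$,
$\omega\in\Omega$.

\begin{lem}\label{lem:forest}
If $|\Omega|\leq2^{n^2}$, then $U_t(\Omega)$ is a forest for all but at most $g$
values of $t\in\{1,\dots,J\}$.
\end{lem}

\begin{proof}
We may assume that $\Omega\neq\emptyset$. The number of vertices of $U_t(\Omega)$
is non-decreasing in $t$ and lies between $1$ and $g$. So, with at most $g$
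exceptions, we have $t<J$ and the projection $U_{t+1}(\Omega)\to U_t(\Omega)$ is
bijective on vertices. It is then an isomorphism of graphs. For such $t$, a cycle
in $U_t(\Omega)$ would lift to a cycle of length at most $g$ in
$U_{t+1}(\Omega)$. Let $e$ be an edge of the former. By \eqref{eq:regular}, along
the lifted cycle the coordinate $z_e$ moves by $g$ in one step, and by at most $1$
in each of at most $g-1$ other steps. It cannot return to its initial value, a
contradiction.
\end{proof}

Next we construct a seminorm of type $2$ which controls sums along the paths of a
forest. For a finite real sequence $x=(x_i)_{i\geq0}$ which begins and ends with
$0$, put
\[
\var_k(x)=\max_{i_0\leq\dots\leq i_k}\sum_{l=1}^k|x_{i_l}-x_{i_{l-1}}|.
\]
We use a theorem of Pisier and Xu \cite{PX87}, see also
\cite[Chapter 12]{Pis16}: the norm
\begin{equation}\label{eq:PX}
\Big(\sum_{i\geq0}2^{-3i/2}\var_{2^i}(x)^2\Big)^{1/2}
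\end{equation}
has type $2$, with a constant independent of the length of the sequences. Up to
absolute constants it is the norm of the real interpolation space
$v_{4,2}=(v_1,\ell_\infty)_{3/4,2}$, where $v_1$ denotes the sequences of bounded
variation.

For a finite forest $U$ and a real function $w$ defined on its vertices, write
$w(P)=\sum_{y\in P}w(y)$. Let $\var_k(w;U)$ be the maximum of $\sum_l|w(P_l)|$
over all families of at most $k$ vertex-disjoint paths $P_l$ in $U$. Single
vertices count as paths. Put
\[
[w]_U^2=\sum_{i\geq0}2^{-3i/2}\var_{2^i}(w;U)^2.
\]

\begin{lem}\label{lem:PX}
For every finite forest $U$, the seminorm $[\,\cdot\,]_U$ has type $2$ with an
absolute constant.
\end{lem}

\begin{proof}
Join a new root $o$ to one vertex of each component. Let $F(y)$ be the sum of $w$
along the path from $o$ to $y$, with $o$ excluded. Let $x$ be the sequence of
values of $F$ along a depth-first tour which starts and ends at $o$. The map
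$w\mapsto x$ is linear. By \eqref{eq:PX} it suffices to show that $\var_k(x)$ and
$\var_k(w;U)$ are comparable up to absolute constants.

Given a non-empty set $A$ of vertices, add $o$ and all least common ancestors. The
resulting set $A'$ has at most $2|A|$ points. For $y\in A'\setminus\{o\}$, let
$y^-$ be its nearest proper ancestor in $A'$. Call the path from $y^-$ to $y$,
with $y^-$ excluded, a segment. The segments are vertex-disjoint paths in $U$, and
the sum of $w$ over a segment is $F(y)-F(y^-)$. Let $S(A)$ be the sum of the
absolute values of these differences. Between successive visits to different
points of $A'$ the tour crosses exactly one segment, and it crosses each segment
twice. So the variation of $x$ along the visits to $A'$ equals $2S(A)$, and it
consists of at most $4|A|$ non-zero increments.

Given times $i_0\leq\dots\leq i_k$, let $A$ consist of the vertices visited at
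these times. This gives $\var_k(x)\leq2\var_{4k}(w;U)$. Conversely, given $k$
disjoint paths, let $A$ consist of their endpoints, their vertices closest to $o$,
and the parents of the latter. Each path is a union of segments, which gives
$\var_k(w;U)\leq\var_{16k}(x)$. Finally, both quantities satisfy
$\var_{mk}\leq m\var_k$ for $m\in\N$.
\end{proof}

The graph of all regular paths is far from being a forest. We therefore combine
the seminorms belonging to small families of paths, with weights which decay
slowly in the size of the family, and use a Hilbert norm for large families. For
$w\in\R^{\cX}$ let $w_t(x)=\sum_{y\colon y_t=x}w(y)$ be its image on $\cX_t$. For
a regular path $\omega$ define the linear functional
\[
\Phi_\omega(w)=\frac1J\sum_{t=1}^Jw_t(\omega_t).
\]
Let $\delta_y$, $y\in\cX$, be the unit vectors of $\R^{\cX}$.

\begin{prop}\label{prop:norm}
There are an absolute constant $A\geq1$ and a norm $\norm\cdot_{(n)}$ on
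$\R^{\cX}$ such that
\begin{enumerate}
\item[(i)] $\norm{\delta_y}_{(n)}\leq2$ for all $y\in\cX$;
\item[(ii)] $|\Phi_\omega(w)|\leq\sqrt2\norm w_{(n)}$ for all $w$ and all regular
paths $\omega$;
\item[(iii)] $\E\norm{\sum_{l=1}^n\eps_lw^l}_{(n)}^2\leq
A\sum_{l=1}^n\norm{w^l}_{(n)}^2$ for all $w^1,\dots,w^n\in\R^{\cX}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $U$ be a graph with vertices in $\cX_t$, and let $v\in\R^{\cX_t}$ have
Euclidean norm $|v|$. Put
\[
|v|_U^2=\inf_{v=v'+v''}\big([v']_U^2+n|v''|^2\big)
\]
if $U$ is a forest, and $|v|_U^2=n|v|^2$ otherwise. Type $2$ passes to
$\ell_2$-sums and to quotients. By Lemma \ref{lem:PX}, these seminorms therefore
have type $2$ with an absolute constant. If $U$ is a subgraph of $U'$, then
$|v|_U\leq|v|_{U'}\leq\sqrt n\,|v|$. Now set
\[
h_\Omega(w)^2=\frac1J\sum_{t=1}^J|w_t|_{U_t(\Omega)}^2,\qquad
H(w)^2=\frac nJ\sum_{t=1}^J|w_t|^2.
\]
The seminorms $h_\Omega$ have type $2$ with an absolute constant, they increase
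with $\Omega$, and they are bounded by the Hilbert norm $H$. Define
\[
N_j(w)=\begin{cases}
\max_{|\Omega|\leq2^j}h_\Omega(w),&0\leq j\leq n^2,\\
H(w),&j>n^2,
\end{cases}
\qquad
\norm w_{(n)}^2=\sum_{j\geq0}\beta_jN_j(w)^2,
\]
with the probability weights $\beta_j=\frac1n(1-\frac1n)^j$. This is a norm
because $H$ is one.

(i) For a forest $U$ and a unit vector $\delta_x$ we have
$[\delta_x]_U^2\leq\sum_i2^{-3i/2}\leq2$. So Lemma \ref{lem:forest} gives
$N_j(\delta_y)^2\leq2+ng/J=3$ for $j\leq n^2$. Further, $H(\delta_y)^2=n$ and
$\sum_{j>n^2}\beta_j\leq e^{-n}\leq1/n$. Hence $\norm{\delta_y}_{(n)}^2\leq4$.

(ii) If $U$ is a path with $n$ vertices and $v=v'+v''$, then
$|v(U)|\leq[v']_U+\sqrt n\,|v''|$. Thus $|v(U)|\leq\sqrt2\,|v|_U$. Averaging over
$t$ gives $|\Phi_\omega(w)|\leq\sqrt2\,h_{\{\omega\}}(w)$, and
$h_{\{\omega\}}\leq N_j$ for every $j$.

(iii) We claim that, for every $j\geq0$,
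\begin{equation}\label{eq:shift}
\E N_j\Big(\sum_{l=1}^n\eps_lw^l\Big)^2\leq C\sum_{l=1}^nN_{j+n}(w^l)^2.
\end{equation}
If $j+n>n^2$, this holds because $N_j\leq H=N_{j+n}$. Otherwise choose a
maximising family for each of the $2^n$ sign patterns, and let $\Omega$ be the
union of these families. Then the left side of \eqref{eq:shift} is at most
\[
\E h_\Omega\Big(\sum_l\eps_lw^l\Big)^2\leq C\sum_lh_\Omega(w^l)^2,
\]
and $h_\Omega\leq N_{j+n}$ since $|\Omega|\leq2^{j+n}$. This proves
\eqref{eq:shift}. To finish, multiply it by $\beta_j$, use
$\beta_j=(1-\frac1n)^{-n}\beta_{j+n}\leq4\beta_{j+n}$, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $E_n$ be the normed space of Proposition \ref{prop:norm}, and let $E$ be the
$\ell_2$-sum of the $E_n$, $n\geq2$. Fix $p\in(1,2)$. We first show that
$\sup_nT_p(E_n)<\infty$.

Split $n^m$ vectors into $n$ equal groups and attach an additional independent
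sign to each group. By induction on $m$, inequality (iii) holds for $n^m$ vectors
with constant $A^m$. Hence it holds for any number $k$ of vectors with constant
$Ak^{2\eta_n}$, where $\eta_n=\log A/(2\log n)$. Suppose that $n$ is so large that
$\eta_n\leq\frac12(\frac1p-\frac12)$, and that $\sum_l\norm{w^l}_{(n)}^p=1$. For
$i\geq0$, at most $2^{i+1}$ of the vectors satisfy
$2^{-i-1}<\norm{w^l}_{(n)}^p\leq2^{-i}$. The triangle inequality over these groups
gives
\[
\Big(\E\Big\Vert\sum_l\eps_lw^l\Big\Vert_{(n)}^2\Big)^{1/2}
\leq\sqrt A\sum_{i\geq0}2^{(i+1)(\eta_n+1/2)}2^{-i/p}\leq C_p.
\]
The finitely many remaining spaces $E_n$ are finite-dimensional, so this holds for
all $n$ after enlarging $C_p$. For $v^l=(v^{l,n})_n\in E$, Minkowski's inequality
now yields
\[
\E\Big\Vert\sum_l\eps_lv^l\Big\Vert^2
\leq C_p^2\sum_n\Big(\sum_l\norm{v^{l,n}}_{(n)}^p\Big)^{2/p}
\leq C_p^2\Big(\sum_l\norm{v^l}^p\Big)^{2/p}.
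\]
So $E$ has type $p$.

Given $n$, take the chain constructed above and $f(y)=\delta_y/2\in E_n$. Then
$\norm{f(y)}\leq1$, and Lemma \ref{lem:chain} gives (a) and (b). Suppose that
$\omega=(X_1,\dots,X_n)$ is regular. Then $\Phi_\omega(\delta_{X_i})=1$ for each
$i$, so $\Phi_\omega(S_nf)=1/2$. On the other hand,
$\pi_t(\omega_t)\leq\pi_1(\omega_1)=1/(20n)$ for each $t$, so
$\Phi_\omega(\pi(f))\leq1/80$. By Proposition \ref{prop:norm}(ii),
\[
\norm{S_nf-\pi(f)}\geq\frac1{\sqrt2}\Big(\frac12-\frac1{80}\Big)>\frac13.
\]
Together with \eqref{eq:probregular} this proves (c).
\end{proof}

\end{document}
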